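# Nesterov-Todd Directions Do Not Need Monotonicity: P-Matrix Theory for Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over the nonnegative orthant, the products $u_i(Mu)_i$ decide whether a linear complementarity problem is well posed and how fast interior-point methods solve it. We show that, over a symmetric cone of rank $r$, this role belongs to $r$ complex eigenvalues attached to the pair $(u,Mu)$. They give necessary and sufficient conditions for Lipschitz-continuous unique solvability and for strong regularity. A related normal form characterizes unique solvability for all data.

The eigenvalues also define a handicap $\kappa$, which is finite exactly when full Nesterov-Todd steps exist and are feasible in a data-independent neighborhood of the central path. If it is finite, $O((1+\kappa)\sqrt r\log(1/\epsilon))$ steps suffice from a nearly central point. This covers every linear problem with a single-valued, globally Lipschitz solution map, including non-monotone problems over a single semidefinite cone. For $\mathcal C^3$ maps whose Jacobians have uniformly bounded handicap, the Nesterov-Todd flow yields a unique central path under strict feasibility, and a univalence theorem of Gale-Nikaido type.

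**Key words.** symmetric cones, Nesterov-Todd direction, complementarity problems, P-matrices, handicap, strong regularity, interior-point methods, global univalence.

**AMS subject classification.** Primary: 90C33, 90C51. Secondary: 90C22, 90C31, 17C20.

## 1 Introduction

Nesterov-Todd (N-T) directions [20] were designed for convex programs over symmetric cones. Hauser [12] proved that in this setting they are Newton directions of a global target map. His argument rests on the N-T flow, along which the distance to the target decays exactly like $e^{-t}$ ([12], Lemma 4.1). Convexity is used there to keep the flow in a compact set, but it plays no part in the decay law. This raises the question of which problems N-T directions can really handle.

Let $E$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with cone of squares $K$. Let $N\subset E\times E$ be a subspace of dimension $n$, and let $\mathcal A$ be a translate of $N$. We consider the problem

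$$\text{find }(x,s)\in\mathcal A\quad\text{with}\quad x\in K,\quad s\in K,\quad \langle x,s\rangle=0. \tag{1.1}$$

Conic programming is the case $N=L\times L^\perp$. The problem $s=Mx+q$ is the case where $N$ is the graph of $M$. One calls $N$ *monotone* if $\langle u,v\rangle\ge0$ on $N$.

For $K=\mathbb R^n_+$ the theory is classical. Unique solvability for every $q$ characterizes P-matrices (Samelson-Thrall-Wesler [24]). Strong regularity of a solution is a P-matrix condition on a Schur complement (Robinson [22]). Maps with P-matrix Jacobians are injective on rectangles (Gale-Nikaido [7]). Every P-matrix has a finite handicap $\kappa$, and path following then takes $O((1+\kappa)\sqrt n\log(1/\epsilon))$ steps (Kojima-Megiddo-Noma-Yoshise [14]). Väliaho [28] identified the matrices of finite handicap with the sufficient matrices. Recently Ma-Végh-Vladu [18] expressed the handicap through a matrix norm arising in Newton steps, and improved the dependence on $\kappa$ at the cost of a higher power of $n$.

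For other symmetric cones only parts of this theory have been available.

*Complexity.* Iteration bounds are known for monotone problems [6, 15] and for the Cartesian $P_*(\kappa)$ class [17, 29], which follows [1] in using one inner product for each irreducible factor of $K$. On an irreducible cone that class contains only monotone problems. Chua-Yi [3] treat some non-monotone problems by continuation under a sufficient nonsingularity condition.

*Unique solvability.* A map $M$ has the *P-property* of Gowda-Song [8] and Gowda-Sznajder-Tao [11] if no $u\ne0$ shares a Jordan frame with $Mu$ and satisfies $u\circ Mu\in-K$. This implies existence of solutions, but uniqueness needs a further commutation condition on the solutions themselves. The *ultra P-property* [9, 10] imposes the P-property on all scalings of $M$ and all their principal subtransformations. Over the semidefinite cone it is sufficient for uniqueness but not necessary. Yang-Yuan [30] settled the case of one Lorentz cone.

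*Strong regularity.* Sun [27] characterized it at local minimizers of semidefinite programs. For general problems it is equivalent to Lipschitz invertibility of a directional derivative (Pang-Sun-Sun [21], for semidefinite and Lorentz cones) and to the Aubin property (Ma-Sun [19]).

We replace the products $u_iv_i$ by the eigenvalues $\lambda_1,\dots,\lambda_r$ of the pair $(u,v)$. For symmetric matrices these are the eigenvalues of $UV$, and they need not be real. The link to N-T directions is the identity

$$\inf_{w\in K^\circ}\|P(w)u+P(w)^{-1}v\|^2=2\sum_{i=1}^r\big(|\lambda_i|+\operatorname{Re}\lambda_i\big), \tag{1.2}$$

where $P$ is the quadratic representation. The vector on the left is the left-hand side of a scaled N-T equation.

In Section 3 we use (1.2) to extend the theorems of Samelson-Thrall-Wesler and Robinson to all symmetric cones. We also extend the iteration bound of [14] to all subspaces of finite handicap, and show that this condition is necessary for a uniform neighborhood of feasible full steps. To our knowledge these are the first such bounds for a non-monotone class over an irreducible cone. Section 4 uses the flow of [12] to treat nonlinear maps of uniformly bounded handicap.

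We do not improve the known bounds for the orthant. The methods use an upper bound on $\kappa$, and we give no efficient way to compute one. Unique solvability without the Lipschitz property does not force $\kappa<\infty$ (Example 3.11).

Throughout, $^*$ denotes adjoints, $^\circ$ interiors and $\imath$ identity maps. We write $x\le y$ for $y-x\in K$. Properties of a linear map are those of its graph.

## 2 Prerequisite results and notation

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, the unit $e$, and the operators $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. For an idempotent $c$, the eigenspaces of $L(c)$ are $E(c,1)$, $E(c,\frac12)$ and $E(c,0)$. Let $G$ be the identity component of the automorphism group of $K$. The following facts are standard; see [5], and [11] for part ii).

**Proposition 2.1.**

i) *Every element is diagonal in some Jordan frame $c_1,\dots,c_r$. A frame gives an orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$, and $L(\sum a_ic_i)$ acts on $E_{ij}$ as $(a_i+a_j)/2$.*

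ii) *For $x,s\in K$ we have $\langle x,s\rangle=0$ if and only if $x\circ s=0$. These* complementary pairs *are exactly the pairs $(z_+,z_-)$ with $z\in E$, where $z_\pm$ is the projection of $\pm z$ onto $K$ and $z=z_+-z_-$.*

iii) *$G$ is closed under adjoints and contains all $P(w)$ with $w\in K^\circ$ and all $\exp L(h)$. Each $g\in G$ has the form $kP(w)$ with $k$ orthogonal. Moreover $P(gx)=gP(x)g^*$ and $(gx)^{-1}=g^{-*}x^{-1}$, and $\det(P(x)y)=\det(x)^2\det(y)$.*

iv) *For $z\in E(c,\frac12)$, the Frobenius transformation $\tau(z)\in G$ changes the $E(c,\frac12)$-component of $a=a_1+a_{1/2}+a_0$ into $a_{1/2}+2z\circ a_1$. Its adjoint fixes $c$.*

A *scaling* is a map $(u,v)\mapsto(gu,g^{-*}v)$ with $g\in G$. Scalings preserve $\langle u,v\rangle$, complementary pairs, and the *$\mu$-central* pairs $(x,\mu x^{-1})$ with $x\in K^\circ$ and $\mu>0$.

**Theorem 2.2 (Nesterov-Todd [20]).** *For $x,s\in K^\circ$ there is a unique $w\in K^\circ$ with $P(w)s=x$, namely $w=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}$.*

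The *N-T equation* at $(x,s)$ is

$$u+P(w)v=\mu s^{-1}-x. \tag{2.1}$$

Put $g=P(w^{-1/2})$, $y=gx/\sqrt\mu=g^{-1}s/\sqrt\mu$, $\bar u=gu/\sqrt\mu$ and $\bar v=g^{-1}v/\sqrt\mu$. Then (2.1) reads

$$\bar u+\bar v=y^{-1}-y. \tag{2.2}$$

We measure proximity by $\delta(x,s;\mu)=\|y^{-1}-y\|$. This is invariant under scalings, because

$$\delta(x,s;\mu)^2=\mu^{-1}\langle x-\mu s^{-1},\,s-\mu x^{-1}\rangle. \tag{2.3}$$

We call $N$ *regular* if (2.1) has a unique solution $(u,v)\in N$, the N-T direction, at every interior pair. As $\dim N=n$, this means that $N$ meets the cone

$$\mathcal C=\{(u,-P(w)u):u\in E,\ w\in K^\circ\}$$

only at the origin.

**Definition 2.3.** For $u,v\in E$ and $j\ge0$ let

$$p_{2j+1}=\big\langle u,(P(v)P(u))^jv\big\rangle,\qquad p_{2j+2}=\big\langle u,(P(v)P(u))^jP(v)u\big\rangle .$$

The *eigenvalues* of $(u,v)$ are the $r$ complex numbers $\lambda_i$ whose first $r$ power sums are $p_1,\dots,p_r$. We put

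$$\Lambda(u,v)=\tfrac12\sum_i\big(|\lambda_i|+\operatorname{Re}\lambda_i\big).$$

Thus $\sum\lambda_i=\langle u,v\rangle$, and $\Lambda=0$ exactly when all eigenvalues lie in $(-\infty,0]$. For symmetric matrices $p_k=\operatorname{tr}\big((UV)^k\big)$.

**Lemma 2.4.**

i) *The multiset of eigenvalues is continuous and invariant under scalings. For $u\in K^\circ$ it is the spectrum of $P(u^{1/2})v$.*

ii) *For all $k\ge1$ we have $p_k(u,v)=p_k(v,u)=\sum\lambda_i^k$. Also $\prod\lambda_i=\det u\det v$.*

iii) *Let $c_j$ be orthogonal idempotents with sum $e$, and let $u,v\in\bigoplus_jE(c_j,1)$. Then the eigenvalues of $(u,v)$ are those of its components taken together. In particular a diagonal pair has eigenvalues $u_iv_i$.*

*Proof.* The $p_k$ are polynomials, and they are invariant by Proposition 2.1 iii). Let $u\in K^\circ$, $Q=P(u^{1/2})$ and $a=Qv$. From $P(a)=QP(v)Q$, $Q^2=P(u)$, $Qe=u$ and $a^{k+2}=P(a)a^k$ we get $p_k=\operatorname{tr}a^k$. This proves i).

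The statements in ii) are polynomial identities, so it suffices to check them on $K^\circ\times K^\circ$. There they follow from i) and the fact that $(u,v)$ and $(v,u)$ can be scaled to the same pair $(a,a)$. Part iii) holds because the $p_k$ are additive over the components. □

**Definition 2.5.** The *handicap* $\kappa(N)$ is the least $\kappa\ge0$ such that

$$\langle u,v\rangle+4\kappa\,\Lambda(u,v)\ge0\qquad\text{for all }(u,v)\in N.$$

It is $\infty$ if there is no such $\kappa$.

For the orthant this is the definition of [14]. In general $\Lambda(u,v)$ is at least the sum of the positive parts of the inner products on the irreducible factors. Hence $\kappa(N)$ never exceeds the Cartesian handicap.

## 3 Nesterov-Todd directions in the complementarity framework

We say that $N$ is *uniquely solvable* if (1.1) has exactly one solution for every translate $\mathcal A$. Translates are regarded as points of the normed space $(E\times E)/N$.

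**Theorem 3.1 (Global solvability).**

i) *Fix $\mu>0$. Then $N$ is regular if and only if every translate contains at most one $\mu$-central pair.*

ii) *$N$ is uniquely solvable if and only if no nonzero pair in $N$ can be scaled to a diagonal pair with all $u_iv_i\le0$. Thus a map $M$ is uniquely solvable if and only if $g^*Mg$ has the P-property for every $g\in G$. A uniquely solvable $N$ is regular.*

iii) *The following are equivalent, and they imply $\kappa(N)<\infty$.*

- (a) *Every nonzero pair in $N$ has an eigenvalue outside $(-\infty,0]$.*
- (b) *$N$ is uniquely solvable and the solution is a globally Lipschitz function of $\mathcal A$.*
- (c) *All $n$-dimensional subspaces close to $N$ are uniquely solvable.*
- (d) *All $n$-dimensional subspaces close to $N$ are regular.*

A solution of (1.1) is *strongly regular* if it has a neighborhood in which every nearby translate has exactly one solution, and this solution is a Lipschitz function of the translate. For a nonlinear problem, strong regularity means this property of the linearization [22].

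**Theorem 3.2 (Local solvability).** *Let $(\hat x,\hat s)$ solve (1.1), and let $c$ be the spectral idempotent of $\hat x+\hat s$ for the eigenvalue $0$ (possibly $c=0$). The solution is strongly regular if and only if, for every nonzero $(u,v)\in N$ with*

$$\hat x\circ v+\hat s\circ u=0, \tag{3.1}$$

*the pair $(P(c)u,P(c)v)$ has an eigenvalue outside $(-\infty,0]$.*

**Theorem 3.3 (Complexity).** *In i)–iii) assume $\kappa(N)\le\kappa<\infty$ and put $\chi=1+4\kappa$.*

i) *$N$ is regular. A full N-T step from an interior pair with $\delta\le1/(2\sqrt\chi)$ gives an interior pair with proximity at most $\chi\delta^2$.*

ii) *From an interior pair in $\mathcal A$ with $\delta(x,s;\mu_0)\le1/(16\chi)$, and for $0<\epsilon<2r\mu_0$, one reaches an interior pair in $\mathcal A$ with $\langle x,s\rangle\le\epsilon$ in*
$$\big\lceil32\chi\sqrt r\,\ln(2r\mu_0/\epsilon)\big\rceil$$
*full N-T steps.*

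iii) *Suppose (1.1) has a solution with $\hat x+\hat s\le\rho e$, where $\rho>0$, and let $0<\epsilon<1$. From the possibly infeasible start $(\rho e,\rho e)$, a sequence of $\lceil48\chi^2r\ln(1/\epsilon)\rceil$ full steps gives an interior pair with $\langle x,s\rangle\le2r\rho^2\epsilon$. Its distance to $\mathcal A$ is at most $\epsilon$ times the initial distance.*

iv) *Conversely, let $N$ be regular and $\delta_0>0$. If the full N-T step from every interior pair with $\delta\le\delta_0$ ends in $K\times K$, then $\kappa(N)\le r/\delta_0^2$.*

When $\mathcal A$ is the graph of a nonlinear map, the N-T direction is the solution of (2.1) tangent to $\mathcal A$.

**Theorem 3.4 (Nonlinear problems).** *Let $\mathcal A$ be the graph of a map $f\in\mathcal C^3(K^\circ,E)$ with $\sup_x\kappa(f'(x))<\infty$, or a translate of a subspace of finite handicap. Assume that $\mathcal F=\mathcal A\cap(K^\circ\times K^\circ)$ is nonempty. Fix $\mu>0$ and let $d$ be the N-T field on $\mathcal F$.*

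i) *$\mathcal F$ is connected and contains exactly one $\mu$-central pair. Every flux line of $d$ converges to it.*

ii) *There is a $\mathcal C^1$-diffeomorphism $\gamma:\mathcal F\to K^\circ$, depending on $\mu$, such that $\gamma(x,s)$ has the same eigenvalues as $(x,s)$ and $\gamma'd=\mu e-\gamma$.*

So N-T directions remain Newton directions in this setting. We claim one derivative for $\gamma$, where [12] obtains two for conic programs. A different bijective target map for conic programs is due to Chua [2].

**Corollary 3.5 (Univalence).** *Let $f\in\mathcal C^3(K^\circ,E)$ satisfy $\sup_x\kappa(f'(x))<\infty$. Then $x\mapsto f(x)-\mu x^{-1}$ is injective for every $\mu>0$. If all $f'(x)$ are nonsingular, then $f$ is injective.*

Theorem 3.4 and Corollary 3.5 are proved in Section 4. Everything rests on the next lemma, whose proof uses the minimal-vector method of Kempf-Ness [13].

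**Lemma 3.6.** *For all $u,v\in E$,*
$$\inf_{g\in G}\big(\|gu\|^2+\|g^{-*}v\|^2\big)=2\sum_i|\lambda_i| .$$

*Proof.* Replace $(u,v)$ by a point of least norm in the closure of its orbit under scalings. This leaves the eigenvalues unchanged. The closure is invariant, so differentiating the squared norm along $\exp tL(h)$ gives $\langle h,u^2-v^2\rangle=0$ for all $h$. Hence $u^2=v^2$.

Write this element as $\sum a_j^2c_j$, with distinct $a_j\ge0$ and orthogonal idempotents $c_j$ of rank $r_j$ that sum to $e$. The spectral theorem gives
$$u=\sum a_j\varepsilon_j,\qquad v=\sum a_j\varepsilon_j',\qquad \varepsilon_j,\varepsilon_j'\in E(c_j,1),\qquad \varepsilon_j^2=\varepsilon_j'^2=c_j.$$

On $E(c_j,1)$ the operators $P(\varepsilon_j)$ and $P(\varepsilon'_j)$ are self-adjoint involutions, hence orthogonal. Both $\varepsilon_j$ and $\varepsilon_j'$ have norm $\sqrt{r_j}$, so $|p_k(\varepsilon_j,\varepsilon'_j)|\le r_j$ for all $k$. The function $\sum_kp_kt^k=\sum_i\lambda_it/(1-\lambda_it)$ of this pair therefore has no pole in the open unit disc. Thus its $r_j$ eigenvalues have modulus at most $1$. Their product is $\pm1$, so all have modulus $1$.

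By Lemma 2.4 iii), the eigenvalues of $(u,v)$ satisfy $\sum|\lambda_i|=\sum a_j^2r_j=\|u\|^2=\|v\|^2$. □

Adding $2\langle u,v\rangle$ and writing $g=kP(w)$ proves (1.2): the infimum there is $4\Lambda(u,v)$. Consequently $\kappa(N)\le\kappa$ holds, for $\kappa\geq 0$, if and only if

$$\|gu-g^{-1}v\|^2\le(1+4\kappa)\,\|gu+g^{-1}v\|^2\quad\text{for all }(u,v)\in N,\ g=P(w),\ w\in K^\circ. \tag{3.2}$$

**Lemma 3.7.** *For $x,s,x',s'\in K$ we have $\Lambda(x-x',s-s')\le\langle x,s\rangle+\langle x',s'\rangle$.*

*Proof.* By continuity we may assume that the four points are interior. By Theorem 2.2 we may scale so that $x+x'=s+s'$. Then $x-s'=s-x'$, and $(x-x')+(s-s')$ is twice this vector. By (1.2),
$$\Lambda(x-x',s-s')\le\langle x-s',s-x'\rangle=\langle x,s\rangle+\langle x',s'\rangle-\langle x,x'\rangle-\langle s,s'\rangle .$$
The last two inner products are nonnegative. □

If both pairs lie in $\mathcal A$ and $\kappa(N)\le\kappa$, it follows that

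$$\langle x,s'\rangle+\langle x',s\rangle\le(1+4\kappa)\big(\langle x,s\rangle+\langle x',s'\rangle\big). \tag{3.3}$$

In particular, finite handicap makes the solution set of (1.1) convex.

Let $\mathcal D$ be the set of differences of two complementary pairs, and let $\mathcal Z=\{\Lambda=0\}$.

**Lemma 3.8.**

i) *For each $\mu>0$, $\mathcal C$ is the set of differences of two $\mu$-central pairs.*

ii) *$\mathcal D$ is the set of pairs that can be scaled to a diagonal pair with all $u_iv_i\le0$.*

iii) *$\mathcal C\subset\mathcal D\subset\mathcal Z$, and $\mathcal Z$ is the closure of $\mathcal C$.*

We defer the proof to the appendix.

*Proof of Theorem 3.1.* Part i) restates Lemma 3.8 i). For ii), consider
$$\Psi:E\to(E\times E)/N,\qquad z\mapsto(z_+,z_-)+N .$$
The solutions for $\mathcal A$ correspond to the points of $\Psi^{-1}(\mathcal A)$, and $\Psi$ is injective exactly when $N\cap\mathcal D=\{0\}$. In that case its image is open by invariance of domain. The image is also a cone containing $0$, so $\Psi$ is onto. Now ii) follows from Lemma 3.8.

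For iii), statement (b) says that $\|\zeta\|\le C\operatorname{dist}(\zeta,N)$ for some $C$ and all $\zeta\in\mathcal D$. Since $\mathcal D$ is a cone with closure $\mathcal Z$, this is equivalent to $N\cap\mathcal Z=\{0\}$, which is (a). Condition (a) is open in $N$, so it implies (c), and (c) implies (d) by ii). If (a) fails, a unit vector of $N$ is a limit of unit vectors of $\mathcal C$. Arbitrarily small rotations of $N$ then meet $\mathcal C\setminus\{0\}$, and (d) fails.

Finally, (a) and compactness give $\Lambda(\zeta)\ge c_0\|\zeta\|^2$ on $N$ for some $c_0>0$. Hence $\kappa(N)\le1/(8c_0)$. □

*Proof of Theorem 3.2.* Let $\hat z=\hat x-\hat s$. Let $\mathcal T$ be the closed cone of all limits
$$(u,v)=\lim\,\tau^{-1}(z_+-z'_+,\ z_--z'_-)$$
along sequences with $z,z'\to\hat z$ and $\tau\downarrow0$.

By compactness, $N\cap\mathcal T=\{0\}$ holds exactly when $\|z-z'\|\le C\|\Psi(z)-\Psi(z')\|$ near $\hat z$ for some $C$. By invariance of domain this is strong regularity; this step is Kummer's inverse function argument [16]. It remains to prove that

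$$\mathcal T=\{(u,v):\text{ (3.1) holds and }(P(c)u,P(c)v)\in\mathcal Z\}. \tag{3.4}$$

Any two complementary pairs satisfy

$$(x+x')\circ(s-s')+(s+s')\circ(x-x')=0. \tag{3.5}$$

Dividing by $\tau$ and passing to the limit gives (3.1) on $\mathcal T$.

For $z$ near $\hat z$, let $c(z)$ be the spectral idempotent for the eigenvalues near $0$. It is smooth, being a Cauchy integral of the resolvent. Put $\psi(z)=P(c(z))z$, so that $\psi(z)_\pm=P(c(z))z_\pm$ and $\psi(\hat z)=0$. For $a\in\{\hat x,\hat s\}$ and any $h\in E$,
$$\frac{d}{dt}\Big|_{0}P(c+th)a=2[L(c),L(a)]h+2h\circ(c\circ a)=0,$$
because $a$ and $c$ share a frame and $c\circ a=0$. The product rule therefore gives $\psi'(\hat z)=P(c)$, and along the sequences above

$$\tau^{-1}\big(\psi(z)_+-\psi(z')_+,\ \psi(z)_--\psi(z')_-\big)\to(P(c)u,P(c)v). \tag{3.6}$$

The left side lies in $\mathcal D$. This proves the inclusion $\subset$ in (3.4).

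For the converse, put $E_0=E(c,1)$. Equation (3.1) does not involve the $E_0$-components $P(c)u$ and $P(c)v$. Since $\mathcal T$ is closed, Lemma 3.8 iii) for the algebra $E_0$ lets us assume
$$(P(c)u,P(c)v)=(p_+-p'_+,\ p_--p'_-)\qquad\text{with }p,p'\in E_0 .$$
Take $z'=\hat z+\tau p'$ and $z=z'+\tau(u-v)$. The difference quotients are bounded, so they have a limit point $(\tilde u,\tilde v)\in\mathcal T$, and $\tilde u-\tilde v=u-v$.

As $\psi(z)/\tau\to p$ and $\psi(z')/\tau\to p'$, relation (3.6) gives $P(c)\tilde u=P(c)u$. Both pairs satisfy (3.1), so $(\hat x+\hat s)\circ(\tilde u-u)=0$. The kernel of $L(\hat x+\hat s)$ is $E_0$. Hence $(\tilde u,\tilde v)=(u,v)$. □

The proof of Theorem 3.3 follows the usual pattern for full-step methods [23, 29], with (3.2) and (3.3) as the new inputs.

**Lemma 3.9.** *Let $(u,v)$ be any solution of (2.1). If $\delta\le\beta\le\frac12$ and $\|\bar u-\bar v\|\le\beta$, then $(x+u,s+v)$ is interior and has proximity at most $\beta^2$.*

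*Proof.* In scaled form the new pair is

$$(a+b,\ a-b),\qquad a=\tfrac12(y+y^{-1}),\qquad b=\tfrac12(\bar u-\bar v). \tag{3.7}$$

Since $a^2=e+\frac14(y^{-1}-y)^2$, we have $\|a-e\|\le\beta^2/8$. Write the pair as $(e+p,e+q)$. Then $\|p\|,\|q\|\le9\beta/16\le9/32$, so it is interior. Moreover
$$\|(e+p)-(e+q)^{-1}\|\le\|p+q\|+\frac{\|q\|^2}{1-\|q\|}\le\Big(\frac14+\frac{81}{256}\cdot\frac{32}{23}\Big)\beta^2\le\beta^2 .$$
The same holds with $p$ and $q$ exchanged. Now apply the Cauchy-Schwarz inequality to (2.3). □

*Proof of Theorem 3.3.* i) Regularity follows from (3.2). The rest is Lemma 3.9 with $\beta=\sqrt\chi\,\delta$.

ii) Each iteration replaces $\mu$ by $\mu'=(1-\theta)\mu$ and takes a full step. We show that $\delta\le1/(16\chi)$ is preserved. This bound implies $\|y\|\le\sqrt r+\delta\le\frac{17}{16}\sqrt r$, hence $\langle x,s\rangle\le1.13\,r\mu$.

For $\theta\le1/(32\chi\sqrt r)$, the proximity with respect to $\mu'$ satisfies
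$$\delta'\le\delta+\frac{\theta\|y\|}{\sqrt{1-\theta}}\le\frac1{8\chi}.$$
By i), the step restores $\delta\le1/(16\chi)$. Taking $\theta=1/(32\chi\sqrt r)$ gives the bound.

iii) Let $\zeta_t=(1-t)(\hat x,\hat s)+t(\rho e,\rho e)$ and $\mathcal A_t=\zeta_t+N$. This translate can be formed without knowing $(\hat x,\hat s)$, since any point of $\mathcal A$ gives the same one. Starting at $t=1$, we maintain $(x,s)\in\mathcal A_t$, $\mu=t\rho^2$ and $\delta\le1/(16\chi)$.

Put $\theta=1/(48\chi^2r)$ and $t'=(1-\theta)t$. The step is the unique solution of (2.1) for $\mu'=t'\rho^2$ that leads into $\mathcal A_{t'}$. Thus $(u,v)+(h_1,h_2)\in N$, where $(h_1,h_2)=\zeta_t-\zeta_{t'}$ and $0\le h_i\le\theta t\rho e$.

The components of $\zeta_t$ are at least $t\rho e$, and their inner product is at most $r\mu$. So (3.3) gives
$$\langle h_1,s\rangle+\langle h_2,x\rangle\le2.13\,\theta\chi r\mu .$$
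Now scale with respect to $\mu'$. As in ii), $\delta'\le1/(8\chi)$, so $y\ge\frac78e$. Since $\bar h_i\in K$,
$$\eta:=\|\bar h_1\|+\|\bar h_2\|\le\tfrac87\langle\bar h_1+\bar h_2,y\rangle\le3\theta\chi r=\frac1{16\chi}.$$
By (3.2),
$$\|\bar u-\bar v\|\le\sqrt\chi\,(\delta'+\eta)+\eta\le\frac1{4\sqrt\chi}.$$
Lemma 3.9 restores $\delta\le1/(16\chi)$. After the stated number of steps we have $t\le\epsilon$.

iv) Fix $w\in K^\circ$, put $g=P(w^{-1/2})$ and $\mu=1$. Any vector of norm $\delta_0$ equals $y^{-1}-y$ for some $y\in K^\circ$, and the pair $(g^{-1}y,gy)$ has scaling point $w$. By regularity, every element of $N$ is a multiple of the N-T direction at such a pair. In (3.7) the hypothesis gives $\langle a+b,a-b\rangle\ge0$. Hence
$$\|\bar u-\bar v\|^2\le4\|a\|^2=4r+\delta_0^2=(1+4r/\delta_0^2)\,\|\bar u+\bar v\|^2,$$
which is (3.2) with $\kappa=r/\delta_0^2$. □

**Example 3.10.** Let $E$ be the real symmetric matrices and $M(X)=AXA^T$. Assume $A=H+B$ with $H$ positive definite and $B$ skew-symmetric. Define $\phi\in[0,\pi/2)$ by $\tan\phi=\|H^{-1/2}BH^{-1/2}\|_2$. Unique solvability of $M$ is known (see [9]). We claim that $M$ satisfies Theorem 3.1 iii), and that in every dimension

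$$1+4\kappa(M)=\max\{1,\tan^2\phi\}.$$

Write $U\ne0$ as $QDQ^T$, with $Q$ of full column rank and $D$ nonsingular. The nonzero eigenvalues of $UAUA^T$ are the eigenvalues of the nonsingular matrix $DA_1DA_1^T$, where $A_1=Q^TAQ$. In particular there is at least one.

If $\xi$ is an eigenvector for $\lambda$ and $\eta=DA_1^T\xi$, then $\eta^*A_1\eta=\lambda\,\xi^*A_1\xi$. Both quadratic forms have argument in $[-\phi,\phi]$, so $|\arg\lambda|\le2\phi<\pi$. This proves (a). The identity
$$\operatorname{Re}\lambda=\big(1-\tan^2\tfrac{\arg\lambda}2\big)\,\frac{|\lambda|+\operatorname{Re}\lambda}2$$
gives the upper bound on $\kappa$. For equality when $\phi>0$, scale so that $H=I$ and $A$ is block diagonal, with one block a multiple of a plane rotation by $\phi$. A traceless $U$ in that block gives the arguments $\pm2\phi$.

Thus $M$ is not monotone for $\phi>\pi/4$. If $A$ is a direct sum of $m$ such rotations, the symmetric part of $M$ is negative definite on the matrices that anticommute with $B$. These form a subspace of dimension $m(m+1)$, more than half of $\dim E=m(2m+1)$.

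Two standard tools already fail for $m=1$, where $M$ fixes $I$ and rotates the traceless plane by $2\phi$.

*The HKM direction need not exist.* Its homogeneous equation is $U+\frac12(XVS^{-1}+S^{-1}VX)=0$ with $V=M(U)$. Take $S=\operatorname{diag}(p,1/p)$ and $X=hS$. On the traceless plane the determinant is $1+(h+h')\cos2\phi+hh'$, where $h'=h(p^2+p^{-2})/2$. For $\phi>\pi/4$ and $0<h<|\cos2\phi|$, it changes sign as $p$ runs from $1$ to $\infty$.

*Clarke's condition [4] is not necessary for strong regularity.* The normal map is $Z\mapsto\frac12\big((M+\imath)Z+(M-\imath)|Z|\big)$. At an indefinite $Z$, the derivative of $|Z|$ multiplies the diagonal entries in an eigenbasis by $1$ and $-1$, and the off-diagonal entry by some $t$. Every $t\in(-1,1)$ occurs arbitrarily near $0$. Average over both orderings of a basis with the value $t$, and over both orderings of the basis rotated by $\pi/4$ with the value $-t$. The result vanishes on $I$ and equals $\operatorname{diag}(-t/2,t/2)$ on the traceless plane. The corresponding generalized Jacobian is singular when $t\tan\phi=2$, which is possible if $\tan\phi>2$.

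**Example 3.11.** Finite handicap does not follow from unique solvability of $M$ and $M^*$, in contrast with [14, 28]. Let $A=\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$ and $C=\operatorname{diag}(1,0)$. On pairs of a real number and a symmetric $2\times2$ matrix, define
$$M(t,X)=(t,\ AX+XA^T+tC).$$
The Lyapunov maps of $A$ and $A^T$ are uniquely solvable, because $A$ is positive stable and positive semidefinite [8]. By triangularity, so are $M$ and $M^*$. But for $u=(-\epsilon,C)$ the pair $(u,Mu)$ has eigenvalues $\epsilon^2$, $-\epsilon$ and $0$. Letting $\epsilon\downarrow0$ gives $\kappa(M)=\infty$.

## 4 Global analysis of the Nesterov-Todd flow

We work under the assumptions of Theorem 3.4, with all handicaps at most $\kappa$. Identify $\mathcal F$ with an open subset of an $n$-dimensional vector space, using $x$ as the coordinate for a graph and affine coordinates for a translate. Write $z\mapsto(x(z),s(z))$ for the parametrization. By (2.1),
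$$d=T^{-1}R,\qquad T(z)=x'(z)+P(w)s'(z),\qquad R(z)=\mu s(z)^{-1}-x(z).$$
Here $T$ is invertible by Theorem 3.3 i), so $d\in\mathcal C^2$. Let $\varphi_t$ be its maximal flow.

The zeros of $d$ are the $\mu$-central pairs, which we call *centers*. At a center $P(w)=\mu P(s)^{-1}$, so

$$R'=-T\qquad\text{and}\qquad d'=-\imath . \tag{4.1}$$

The next lemma extends Lemma 4.1 and equation (4.5) of [12], which control two symmetric functions of the eigenvalues. For related results on monotone semidefinite problems see Sim-Zhao [25].

**Lemma 4.1.** *Along a flux line, the eigenvalues of $(x,s)$ are*
$$\lambda_i(t)=\mu+(\lambda_i(0)-\mu)e^{-t}.$$

*Proof.* At a given time, scale the pair to $(a,a)$. By Lemma 2.4 i), the derivative of $p_k$ there in its second argument is $v\mapsto k\langle a^{2k-1},v\rangle$. By symmetry the same holds for the first argument. The scaled N-T equation is $u+v=\mu a^{-1}-a$, so
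$$\dot p_k=k\langle a^{2k-1},\mu a^{-1}-a\rangle=k(\mu p_{k-1}-p_k),\qquad p_0=r.$$
The power sums of the stated functions solve the same linear system with the same initial values. □

The compactness argument of [12] is not available here. The handicap replaces it.

**Lemma 4.2.** *A flux line exists on the whole interval where the functions $\lambda_i(t)$ of Lemma 4.1 are positive. As $t\to\infty$, it converges to a center at the rate $O(e^{-t})$, locally uniformly in the starting point.*

*Proof.* By (3.2), both $\|\bar u\|$ and $\|\bar v\|$ are at most $\sqrt{1+4\kappa}\,\|y^{-1}-y\|$. Let $B(t)$ be this bound divided by the least eigenvalue of $y$. Then $-By\le\bar u,\bar v\le By$. Undoing the scaling gives
$$-Bx\le\dot x\le Bx,\qquad -Bs\le\dot s\le Bs .$$
With $I(t)=|\int_0^tB|$ we obtain $e^{-I(t)}x(0)\le x(t)\le e^{I(t)}x(0)$, and likewise for $s$. So the flux line stays in a compact subset of $\mathcal F$ as long as $I$ is bounded.

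The eigenvalues of $y$ are $\sqrt{\lambda_i(t)/\mu}$. Hence $B$ is an explicit continuous function on the stated interval, which proves existence there. Moreover $B(t)=O(e^{-t})$ as $t\to\infty$, locally uniformly in the starting point. Thus $I$ is bounded on $[0,\infty)$ and the speed is $O(e^{-t})$. The limit lies in $\mathcal F$ and has all eigenvalues equal to $\mu$, so it is a center. □

**Lemma 4.3.** *Each connected component of $\mathcal F$ contains exactly one center.*

*Proof.* By (4.1), every center has an open basin of attraction. By Lemma 4.2, a component is the disjoint union of the basins of its centers. □

**Lemma 4.4.** *$\mathcal F$ is connected.*

*Proof.* For a translate, $\mathcal F$ is convex. For a graph, put $\mathcal F_\tau=\{x\in K^\circ:f(x)+\tau e\in K^\circ\}$. These open sets increase with $\tau$. Lemma 4.3 applies to each of them, since $f+\tau e$ has the same Jacobians as $f$.

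Fix $x_1,x_2\in\mathcal F_0$. Let $J$ be the set of $\tau\ge0$ for which they lie in one component of $\mathcal F_\tau$. This set is closed upwards. It is nonempty and open in $[0,\infty)$, because paths in $K^\circ$ are compact.

Let $\sigma=\inf J$ and suppose $\sigma\notin J$. The components of $\mathcal F_\sigma$ through $x_1$ and $x_2$ are then distinct, and each contains a center. By (4.1) and the implicit function theorem, each also contains a center of $f+\tau e$ for $\tau$ slightly larger than $\sigma$. But $\tau\in J$, so these two centers lie in one component of $\mathcal F_\tau$. This contradicts Lemma 4.3. Hence $\sigma\in J$, and openness forces $\sigma=0$. □

*Proof of Theorem 3.4.* Part i) follows from Lemmas 4.2–4.4. Let $z_\mu$ be the center. For ii) we use the classical limit formula for linearizing a sink (see Sternberg [26]):
$$\ell(z)=\lim_{t\to\infty}e^t\big(\varphi_t(z)-z_\mu\big).$$
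By (4.1) and Lemma 4.2, the expression under the limit has $t$-derivative $O(e^{-t})$. So the limit exists locally uniformly.

The $z$-derivative $Y=e^t\varphi_t'$ solves $\dot Y=(d'(\varphi_t)+\imath)Y$, whose coefficient is $O(e^{-t})$. Thus $Y$ converges locally uniformly, and its limit is invertible by Liouville's formula. Hence $\ell$ is a local $\mathcal C^1$-diffeomorphism, and $\ell\circ\varphi_t=e^{-t}\ell$.

The element $P(s^{1/2})x-\mu e=-P(s^{1/2})R$ has eigenvalues $\lambda_i-\mu$. Its derivative at $z_\mu$ is the invertible operator $A=P(s(z_\mu)^{1/2})\,T(z_\mu)$. Put $\gamma=\mu e+A\ell$. Then
$$\gamma(z)-\mu e=\lim_{t\to\infty}e^t\big(P(s^{1/2})x-\mu e\big)\big|_{\varphi_t(z)} .$$
By Lemma 4.1, $\gamma(z)$ has the eigenvalues of $(x(z),s(z))$, so it lies in $K^\circ$. Also

$$\gamma(\varphi_t(z))=\mu e+e^{-t}\big(\gamma(z)-\mu e\big). \tag{4.2}$$

Differentiating at $t=0$ gives $\gamma'd=\mu e-\gamma$.

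If $\gamma(z)=\gamma(z')$, then by (4.2) the same holds for $\varphi_t(z)$ and $\varphi_t(z')$. For large $t$ these points lie in a neighborhood of $z_\mu$ where $\gamma$ is injective, so $z=z'$.

Given $b\in K^\circ$, choose $t$ so large that $\mu e+e^{-t}(b-\mu e)=\gamma(z)$ for some $z$. By Lemma 4.2 the point $\varphi_{-t}(z)$ exists, and by (4.2) its image is $b$. □

*Proof of Corollary 3.5.* The solutions of $f(x)-\mu x^{-1}=q$ are the centers of $f-q$, so there is at most one. Suppose that $f(x_1)=f(x_2)=q$ with $x_1\ne x_2$ and nonsingular Jacobians. The implicit function theorem then gives two such solutions for small $\mu>0$, a contradiction. □

## A Proof of Lemma 3.8

i) Given $x,x'\in K^\circ$, choose $w$ with $P(w)x'^{-1}=x$. Inversion gives $P(w)^{-1}x'=x^{-1}$. Hence
$$\mu x^{-1}-\mu x'^{-1}=-P(\sqrt\mu\,w^{-1})(x-x'),$$
and the difference of the two central pairs lies in $\mathcal C$.

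Conversely, a pair in $\mathcal C$ can be scaled to the form $(u,-u)$. With $a=(\mu e+u^2/4)^{1/2}$, this is the difference of the $\mu$-central pairs $(a+\frac u2,a-\frac u2)$ and $(a-\frac u2,a+\frac u2)$.

ii) A diagonal pair with all $u_iv_i\le0$ is the difference of the complementary pairs $(u_+,v_+)$ and $(u_-,v_-)$. For the converse, let $(x,s)$ and $(x',s')$ be complementary, and put
$$u=x-x',\qquad v=s-s',\qquad a=x+x',\qquad b=s+s'.$$

We first scale $(a,b)$ to diagonal form. Let $c$ be the support idempotent of $b$. Scaling by $P(b^{1/2}+e-c)$ makes $b=c$. Write $a=a_1+a_{1/2}+a_0$ with respect to $c$. Choose a frame of $E(c,1)$ in which $a_1=\sum\alpha_ic_i$, and complete it to a frame of $E$.

The space $E(c,\frac12)$ is the sum of the $E_{ij}$ with $c_i\le c$ and $c_j\le e-c$. On such a summand $2L(a_1)$ acts as $\alpha_i$. If $\alpha_i=0$, then $\langle a,c_i\rangle=0$, so $a\circ c_i=0$ and $a$ has no component in that summand. Hence $2z\circ a_1=-a_{1/2}$ has a solution $z\in E(c,\frac12)$.

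Scaling by $\tau(z)$ removes $a_{1/2}$ and fixes $b$. Now $a$ and $b$ are diagonal in a common frame, with entries $\alpha_i$ and $\beta_i$, say. A diagonal scaling makes $\alpha_i=\beta_i$ whenever both are positive.

Let $I$, $J$ and $J'$ be the sets of indices where both entries, only $\alpha_i$, and only $\beta_i$ are positive, respectively. Since $0\le x,x'\le a$, the Peirce component $u_{ij}$ vanishes unless $i,j\in I\cup J$. Likewise $v_{ij}$ vanishes unless $i,j\in I\cup J'$. Identity (3.5) reads
$$(\alpha_i+\alpha_j)v_{ij}+(\beta_i+\beta_j)u_{ij}=0 .$$
It gives $v_{ij}=-u_{ij}$ on $I\times I$, $u_{ij}=0$ on $I\times J$, and $v_{ij}=0$ on $I\times J'$. Therefore
$$u=u_I+u_J,\qquad v=-u_I+v_{J'},$$
with terms in the mutually orthogonal subalgebras belonging to $I$, $J$ and $J'$. Diagonalizing $u_I$, $u_J$ and $v_{J'}$ in their subalgebras proves the claim.

iii) The inclusions follow from ii) and Lemma 2.4. The set $\mathcal Z$ is closed by continuity of the eigenvalues. For $g=P(w)$, the subspace $\{gu+g^{-1}v=0\}$ is contained in $\mathcal C$. With $\xi=gu+g^{-1}v$, the squared distance from $(u,v)$ to this subspace is
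$$\big\langle\xi,(g^2+g^{-2})^{-1}\xi\big\rangle\le\tfrac12\|\xi\|^2 .$$
By (1.2), $\operatorname{dist}((u,v),\mathcal C)^2\le2\Lambda(u,v)$. So $\mathcal C$ is dense in $\mathcal Z$. □
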